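# Greedy Subspace Optimization with Constant Batch Sizes: An Exact Condition for GaLore to Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

GaLore trains a model inside the leading singular subspace of a stochastic gradient. He et al. (2025) showed that it can stall at a non-stationary point. Their stochastic guarantees for it need either a batch size growing with the number of iterations $T$, or isotropic noise together with an unproved "leading property". In this paper, we determine when unmodified GaLore converges with a **constant** batch size. The answer depends only on the linear span of the gradient noise. If the leading left or the leading right singular vectors of the matrices in this span fill the whole space, GaLore with momentum SGD converges on every smooth objective that is bounded below. If neither do, finitely supported noise traps GaLore at every batch size for which no singular values tie at the cutoff. In particular, any noise with nonsingular covariance and a bounded third moment gives the rate $O(1/\sqrt T)$, however anisotropic or discrete it is. For such noise, we bound the fraction of the true gradient that the SVD retains, sharply up to an absolute constant. We also show that the batch size needed in the worst case is between linear and quadratic in the layer width. Finally, we prove the leading property for Gaussian noise, disprove it for general isotropic noise, and show that isotropy suffices without it.

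## 1 Introduction

Optimizer states take up much of the memory used to train large language models. GaLore (Zhao et al., 2024) stores them in a rank-$r$ subspace, which it recomputes periodically from the singular value decomposition (SVD) of a stochastic gradient.

He et al. (2025) found that this greedy choice can fail. Near a stationary point the noise dominates, and the selected subspace can be orthogonal to the true gradient forever. They proposed GoLore, which draws the subspace at random. Their counterexample has since motivated many modified algorithms, and it is usually summarized by saying that GaLore can fail under anisotropic noise. Yet the noise in real training is anisotropic, and GaLore trains well on it.

### 1.1 Fundamental open questions and main results

The counterexample shows that some assumption on the noise is needed. It does not say which one.

> *Q1. For which gradient noise does GaLore converge with a batch size independent of $T$?*

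Let $\mathcal V$ be the linear span of the noise. Call a vector *hidden on the left* if it is orthogonal to the top $r$ left singular vectors of the matrices in $\mathcal V$, and define *hidden on the right* likewise. We prove that GaLore converges with a constant batch size unless there are hidden vectors on **both** sides. For finitely supported noise without ties, this condition is also necessary. It holds for almost every subspace of $\mathbb R^{m\times n}$ of dimension at least $m/r$.

The most important case is noise with nonsingular covariance, where we ask for explicit bounds.

> *Q2. How large must the batch be, and how much does anisotropy cost?*

A batch size of $m(m-1)$ suffices regardless of conditioning, while batch sizes below $(m-r)/2$ can fail. Suppose the noise has standard deviation at least $\rho$ in every direction and spectral norm about $s$. Above a dimension-free batch threshold, the SVD retains an $\Omega(r\rho^2/s^2)$ fraction of the squared norm of the true gradient, however small that gradient is. This order is sharp.

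> *Q3. When is a single sample per step enough?*

It is enough when no row of the noise can be predicted exactly from the others, in the sense of Assumption 5. This includes every nondegenerate Gaussian law. It is also enough for all isotropic noise.

**Contributions.** The table lists guarantees for unmodified GaLore on the average squared gradient norm.

| Noise | Batch size | Guarantee | Source |
|---|---|---|---|
| Bounded variance | $\Theta(\sqrt T)$ | $O(T^{-1/2})$ | He et al. |
| Isotropic, with leading property | $1$ | $O(T^{-1/2})$ | He et al. |
| Nothing hidden on the left | constant | $O(T^{-1/2})$ | Theorem 2(a) |
| Nothing hidden on the right | constant | $O(T^{-1/4})$ | Theorem 2(b) |
| Hidden on both sides, finite support | any without ties | can stall | Theorem 2(c) |
| Nonsingular covariance | $m(m-1)$ | $O(T^{-1/2})$ | Theorem 3 |
| Unpredictable rows | $1$ | $O(T^{-1/2})$ | Theorem 5 |
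| Isotropic | $1$ | $O(T^{-1/2})$ | Theorem 6 |

### 1.2 Related work

**Convergent subspace optimization.** Guarantees under standard assumptions have been obtained by changing GaLore. The changes include:

- random subspaces (He et al., 2025) and mixed principal and random subspaces (Bai et al., 2026);
- error feedback (Robert et al., 2024) and residual correction (Yang et al., 2026);
- sampling of singular vectors (Zhang et al., 2025) and occasional full-rank updates (Pan et al., 2025).

These methods are designed to avoid the failure. We identify when it occurs. The closest results for the unmodified algorithm are the large-batch and isotropic theorems of He et al., and our traps extend their counterexample. Other biased compressors can also fail (Beznosikov et al., 2020), and noise symmetry is known to help signSGD (Bernstein et al., 2018).

**Singular subspaces of noisy matrices.** Rohde (2011) and O'Rourke et al. (2018) bound the error of the leading subspace under Gaussian noise, and Wahl (2021) proves statistical lower bounds. Li et al. (2026) order expected eigenvector overlaps in a central Wishart model. Our proofs draw on three existing techniques:

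- leave-one-out analysis (see Chen et al., 2021);
- Lindeberg replacement (Chatterjee, 2006), in the spirit of the matrix universality results of Brailovskaya and van Handel (2024);
- Brownian eigenvector dynamics (Bru, 1989; Allez et al., 2014; Bourgade and Yau, 2017).

### 1.3 Challenges in theoretical analysis

**No spectral gap.** Perturbation bounds compare the noise with a gap in the spectrum of the signal. They say nothing when the noise dominates, and measured gradients have almost no gap at the cutoff (Thomas, 2026). We use variational inequalities that hold for all matrices.

**Discrete noise.** The SVD projector is discontinuous, and mini-batch noise may take only finitely many values. A bound must nevertheless hold at one fixed batch size for arbitrarily small gradients. To obtain a quantitative bound, we construct a smooth minorant of the projector and show that it still captures enough of the gradient.

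## 2 Preliminaries and assumptions

We minimize $f(x)=\mathbb E_\xi F(x;\xi)$, where $x$ collects finitely many weight matrices. Statements about matrices refer to one layer, of shape $m\times n$ and with rank parameter $r$. After transposing if necessary, $1\le r<m\le n$. Put $\delta=r/m$, and let $\underline\delta$ be its minimum over layers. For matrices, $\|\cdot\|_2$ is the spectral norm.

For a matrix $G$, let $P(G)$ and $Q(G)$ hold its top $r$ left and right singular vectors. Write
$$\Pi(G)=P(G)P(G)^\top,\qquad [G]_r=\Pi(G)G .$$
We call $G$ *tie-free* if $\sigma_r(G)>\sigma_{r+1}(G)$. The map $\Pi$ is continuous at tie-free matrices. All our convergence results allow ties to be broken arbitrarily.

**GaLore algorithm.** We study GaLore with momentum SGD and momentum projection, as analyzed by He et al. Let $G^{(t)}$ be the average of $B$ independent stochastic gradients at $x^{(t)}$. Let $\Pi_k$ multiply each layer $\ell$ by $\Pi(G_\ell^{(k\tau)})$. With $\tilde m^{(-1)}=0$ and $k\tau\le t<(k+1)\tau$, the iteration in the original coordinates is
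$$\tilde m^{(t)}=\Pi_k\big((1-\beta_1)\tilde m^{(t-1)}+\beta_1G^{(t)}\big),\qquad x^{(t+1)}=x^{(t)}-\eta\,\tilde m^{(t)}. \tag{1}$$

**Assumption 1** (Lower boundedness). $\Delta:=f(x^{(0)})-\inf f<\infty$.

**Assumption 2** (Smoothness). $\nabla f$ is $L$-Lipschitz.

**Assumption 3** (Stochastic gradient). $\nabla F(x;\xi)$ is unbiased and has variance at most $\sigma^2$ for every $x$.

**Noise span.** Let $N$ be the single-sample noise in one layer at $x$, and let $\mathcal V(x)$ be the linear span of its support. Let $N_B$ be the sum of $B$ independent copies of $N$, divided by $\sqrt B$.

**Assumption 4** (Noise moments). There are $\rho,s>0$ such that, for every $x$, every $A\in\mathcal V(x)$ and every $B\ge1$,
$$\mathbb E\langle N,A\rangle^2\ge\rho^2\|A\|_F^2,\qquad \mathbb E\|N_B\|_2^3\le s^3 .$$

By the Marcinkiewicz–Zygmund inequality, the second condition follows from a uniform bound on $\mathbb E\|N\|_F^3$. We call the noise *additive* if its law does not depend on $x$. Every additive noise with a finite third moment satisfies Assumption 4.

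**Capture ratio.** For a random matrix $N$, define
$$\gamma(N)=\inf_{S\ne0}\frac{\mathbb E\|\Pi(S+N)S\|_F^2}{\|S\|_F^2}.$$
Here $S$ plays the role of the true gradient. Rescaling $N$ does not change the ratio, so batch size $B$ corresponds to $\gamma(N_B)$.

**Theorem 1** (Convergence from the capture ratio). *Suppose Assumptions 1–3 hold and $\gamma(N_B)\ge\gamma>0$ for all layers and all $x$. If $10/\tau\le\beta_1\le1$, $0<\eta\le1/(10L\tau)$ and $T=K\tau$, then*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^{(t)})\|^2\le\frac1\gamma\left(\frac{5\Delta}{\eta T}+\frac{12\sigma^2}{B\tau}\right).$$
*In particular, choose*
$$\tau=\Big\lceil10+\sqrt{\sigma^2T/(BL\Delta)}\Big\rceil,\qquad \eta=\frac1{10L\tau},\qquad \beta_1\in[10/\tau,1]. \tag{2}$$
*Then, for every $T\ge\tau$, the average is*
$$O\left(\frac{L\Delta}{\gamma T}+\frac1\gamma\sqrt{\frac{L\Delta\sigma^2}{BT}}\right).$$

Unless stated otherwise, convergence rates below refer to this average under (2).

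## 3 An exact condition for GaLore to converge

A unit vector $u\in\mathbb R^m$ is *hidden on the left* for a subspace $\mathcal V\subseteq\mathbb R^{m\times n}$ if $u^\top[A]_r=0$ for all tie-free $A\in\mathcal V$. A unit vector $v\in\mathbb R^n$ is *hidden on the right* if $[A]_rv=0$ for all such $A$.

**Insight behind the condition.** If $u$ and $v$ are both hidden, a small gradient $\epsilon uv^\top$ lies in the discarded block of the noise and has no effect on the selected subspace. If nothing is hidden on the left, the noise alone explores every direction. If nothing is hidden on the right, the gradient interacts with a leading right singular vector and tilts the left subspace toward itself. Mini-batching gives access to all directions in $\mathcal V$, which is why only the span matters.

**Theorem 2** (Convergence with constant batch sizes). *Suppose Assumptions 1–4 hold.*

*(a) Suppose that, in each layer, the spans $\mathcal V(x)$ lie in a compact family of subspaces with no vector hidden on the left. There are $B_0$ and $\gamma>0$ such that $\gamma(N_B)\ge\gamma$ for all $x$ and all $B\ge B_0$. GaLore therefore converges at rate $O(T^{-1/2})$.*

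*(b) Suppose each layer either satisfies the hypothesis of (a) or has a fixed span $\mathcal V$ with no vector hidden on the right. There is $B_0$ such that GaLore converges at rate $O(T^{-1/4})$ for all $B\ge B_0$.*

*(c) Conversely, take any finitely supported additive noise whose span has hidden vectors on both sides. Take any $B$ for which $N_B$ is almost surely tie-free. There are a convex quadratic objective, an initial point and $\epsilon>0$ such that $\|\nabla f(x^{(t)})\|=\epsilon$ for all $t$, for every period $\tau$ and every subspace optimizer.*

*In (a) and (b), $B_0$ depends only on the subspaces, the ranks, $\rho$ and $s$.*

**Remark 1.** Fix a finitely supported additive noise and a sufficiently large batch size without ties. Then GaLore converges on all objectives satisfying Assumptions 1–2 **if and only if** one of the two sides has no hidden vector.

**Remark 2.** Almost every subspace of dimension at least $m/r$ has no vector hidden on the left. Indeed, independent standard Gaussian matrices have independent, uniformly distributed leading subspaces, and $\lceil m/r\rceil$ of these span $\mathbb R^m$ almost surely.

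**Remark 3.** He et al. use the noise $\pm\sigma\,\mathrm{diag}(0,I_r)$, for which $e_1$ is hidden on both sides. Part (c) applies at all odd batch sizes. At even batch sizes the noise cancels with positive probability, so $\gamma(N_B)\ge\delta\,\mathbb P(N_B=0)>0$. The hypothesis on ties therefore cannot be dropped.

## 4 Convergence under nonsingular covariance

**Theorem 3** (Batch size and capture ratio). *Suppose Assumption 4 holds with $\mathcal V(x)=\mathbb R^{m\times n}$, and put $\gamma_0=r\rho^2/s^2$.*

*(a) If $B\ge m(m-1)$, then $\gamma(N_B)$ is at least a positive constant depending only on $m,n,r,B,\rho,s$.*

*(b) There are absolute constants $c,C>0$ such that $\gamma(N_B)\ge c\gamma_0$ whenever $B\ge C\gamma_0^{-10}\delta^{-6}$.*

Theorem 1 gives the rate $O(T^{-1/2})$ in both cases. The threshold in (a) does not depend on the conditioning of the noise. The threshold in (b) involves the dimensions only through the ratios $\gamma_0$ and $\delta$.

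**Proposition 4** (Counterexamples). *Let $m=n$.*

*(a) If $r\le m-3$ and $\kappa\ge1$, there is a Gaussian noise whose covariance has condition number $\kappa$ and for which, at every batch size,*
$$\gamma(N_B)\le\frac{r}{\kappa(m-r-2)} .$$

*(b) If $2B+r<m$, there is a finitely supported noise with nonsingular covariance for which GaLore with batch size $B$ stalls as in Theorem 2(c).*

*(c) If $r(2m-1)<(m-1)^2$, the same happens at $B=1$ for a noise whose covariance is a multiple of the identity.*

**Remark 4.** The noise in (a) has $\gamma_0\asymp r/(\kappa m)$. Theorem 3(b) is thus sharp up to an absolute constant when $r\le m/2$ and $m\ge8$. Part (c), together with Theorem 5 below, shows that an isotropic covariance is neither sufficient nor necessary at batch size one.

## 5 Convergence with batch size one

**Assumption 5** (Unpredictable rows). $\mathbb E\|N\|_2^2\le s^2$, and for every unit $u\in\mathbb R^m$, almost surely,
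$$\inf_{\|v\|=1,\ a\in\mathbb R}\mathbb E\big[\,|u^\top Nv-a|\ \big|\ (I-uu^\top)N\big]\ge\rho .$$

**Theorem 5** (Capture ratio of a single sample). *Under Assumption 5, $\gamma(N)\ge r\rho^2/(29s^2)$.*

**Remark 5.** Let $Z$ have independent standard Gaussian entries. Any noise $\nu Z+N'$, with $N'$ independent of $Z$, satisfies the conditional bound with $\rho=\nu\sqrt{2/\pi}$. A Gaussian noise whose covariance has eigenvalues in $[\nu^2,\kappa\nu^2]$ has this form, and it satisfies $\mathbb E\|N\|_2^2\le\kappa\nu^2\,\mathbb E\|Z\|_2^2\le5\kappa\nu^2n$. Its capture ratio is therefore at least $r/(228\kappa n)$.

**Isotropic noise.** Noise is *isotropic* if $O_1NO_2$ has the law of $N$ for all orthogonal $O_1,O_2$. He et al. (Appendix C) additionally assume the *leading property*. In the form used in their proof, it states that
$$\sum_{i\le k}\mathbb E\,\Pi(S+N)_{ii}\ge\frac{kr}{m},\qquad 1\le k\le m, \tag{3}$$
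for every diagonal $S$ with nonincreasing nonnegative entries. They support it numerically for Gaussian noise.

**Theorem 6** (Isotropic noise).

*(a) Under Assumptions 1–3 and isotropy alone, GaLore with $B=\beta_1=1$, any fixed $\tau$, and $0<\eta\le\underline\delta/(32L\tau^2)$ satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla f(x^{(k\tau)})\|^2\le\frac{4\Delta}{\underline\delta\eta K}+\frac{32L\eta\tau\sigma^2}{\underline\delta}.$$
*This is $O(T^{-1/2})$ for $T=K\tau$ and $\eta\asymp T^{-1/2}$.*

*(b) If $N$ has independent $\mathcal N(0,\nu^2)$ entries with $\nu>0$, then (3) holds and $\gamma(N)=r/m$.*

*(c) Property (3) fails for Haar orthogonal noise when $m=n\ge3$ and $r=m-1$.*

**Remark 6.** For isotropic Gaussian noise, (b) and Theorem 1 improve the factor $\underline\delta^{-7/4}$ in the leading term of He et al.'s bound to $\underline\delta^{-1}$.

## 6 Connections with other algorithms

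**Connection with GoLore.** A uniformly random subspace captures exactly the fraction $r/m$ in expectation. Under isotropic Gaussian noise, the SVD never captures less. For Gaussian noise with condition number $\kappa$ on square layers, the SVD is behind by at most a factor $O(\kappa)$, and this factor can occur.

**Connection with noise injection.** The proof of Theorem 1 uses the SVD only through the capture ratio. By Remark 5, adding Gaussian noise of any fixed positive variance to the input of the SVD gives the rate $O(T^{-1/2})$ under Assumptions 1–3 alone.

## 7 Conclusion and limitations

At a large constant batch size, what obstructs GaLore is a pair of vectors hidden from the leading singular subspaces of the noise. Nonsingular covariance rules out such a pair, and anisotropy then affects only the constants.

Our positive results cover momentum SGD and not Adam. Except in Theorem 6(a), the period grows as $\sqrt T$, as it does in He et al. The sharpness claim concerns the capture ratio and not the iteration complexity. The worst-case batch threshold remains open between $(m-r)/2$ and $m(m-1)$, and we have not optimized the large exponents in Theorem 3(b). We have not measured $\rho$ on real models, where it may be very small.

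## A Theoretical proofs

### A.1 Notations and useful lemmas

Let $S$ have singular values $\alpha_1\ge\dots\ge\alpha_m$ and left singular vectors $u_i$. Put
$$d_i=\min(\alpha_i,4s)^2,\qquad D=\sum_id_iu_iu_i^\top .$$
Write the SVD of $G=S+N$ as $\sum_j\sigma_jp_jq_j^\top$, and let $\mathcal C=\mathbb E\|\Pi(G)S\|_F^2$. In this subsection $N$ is a general random matrix.

**Lemma 1** (Large gradients). *If $\mathbb E\|N\|_2\le s$, then*
$$\mathcal C\ge\sum_{j\le r}(\alpha_j-2s)_+^2\ge\frac r{4m}\big(\|S\|_F^2-\operatorname{tr}D\big).$$
*If $\alpha_k>4s$ for some $k\le r$, then $\mathcal C\ge\frac k{4m}\|S\|_F^2$.*

*Proof.* Weyl's inequality gives $\|S^\top p_j\|\ge\sigma_j-\|N\|_2\ge\alpha_j-2\|N\|_2$. Jensen's inequality then gives the first bound. The other bounds use the ordering of the $\alpha_j$ and the inequality $(\alpha-2s)^2\ge\alpha^2/4$ for $\alpha\ge4s$. ∎

**Lemma 2** (Energy comparison). *For all $S$ and $N$, and any SVD of $N$,*
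$$2\langle[N]_r,S\rangle+\max\big\{\|P(N)^\top S\|_F^2,\ \|SQ(N)\|_F^2\big\}\le2\langle\Pi(G)S,G\rangle .$$

*Proof.* Let $\Psi(A)=\|[A]_r\|_F^2$. This is the maximum of $\|P^\top A\|_F^2$, and also of $\|AQ\|_F^2$, over matrices with $r$ orthonormal columns. Testing $\Psi(G)$ with $P(N)$ and with $Q(N)$ shows that the left side is at most $\Psi(G)-\Psi(N)$. Testing $\Psi(N)$ with $P(G)$ gives
$$\Psi(N)\ge\|\Pi(G)(G-S)\|_F^2\ge\Psi(G)-2\langle\Pi(G)S,G\rangle .\qquad∎$$

**Lemma 3** (Leaving one row out). *Let $v_1^{(i)},v_2^{(i)},\dots$ be ordered right singular vectors of $(I-u_iu_i^\top)G$, chosen as a measurable function of that matrix. Put*
$$W_k^2=\sum_id_i\sum_{j\le k}\big(u_i^\top Gv_j^{(i)}\big)^2 .$$
*For $0\le l\le k<m$,*
$$(4s+\|N\|_2)^2\sum_{j\le l}\|S^\top p_j\|^2\ \ge\ W_k^2-(\sigma_{l+1}^2-\sigma_{k+1}^2)\operatorname{tr}D .$$

*Proof.* Fix $i$. Let $H=(I-u_iu_i^\top)G$ and $w=G^\top u_i$, so that $G^\top G=H^\top H+ww^\top$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H^\top H$. Apply Ky Fan's maximum principle to $H^\top H$ with the vectors $q_j$, and to $G^\top G$ with the vectors $v_j^{(i)}$. This gives
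$$\sum_{j\le l}\langle w,q_j\rangle^2\ge\sum_{j\le l}(\sigma_j^2-\mu_j),\qquad \sum_{j\le k}(\sigma_j^2-\mu_j)\ge\sum_{j\le k}\langle w,v_j^{(i)}\rangle^2 .$$
Interlacing gives $\mu_j\ge\sigma_{j+1}^2$, so $\sum_{l<j\le k}(\sigma_j^2-\mu_j)\le\sigma_{l+1}^2-\sigma_{k+1}^2$. Also $\langle w,q_j\rangle=\sigma_j\langle u_i,p_j\rangle$. Multiplying by $d_i$ and summing over $i$ yields
$$\sum_{j\le l}\sigma_j^2\,p_j^\top Dp_j\ge W_k^2-(\sigma_{l+1}^2-\sigma_{k+1}^2)\operatorname{tr}D .$$
Finally, with $a_j=\|S^\top p_j\|$,
$$\sigma_j\sqrt{p_j^\top Dp_j}\le(a_j+\|N\|_2)\min(a_j,4s)\le(4s+\|N\|_2)\,a_j .\qquad∎$$

**Lemma 4** (Compactness). *Let $N^{(j)}$ converge in law to $N^\infty$, with $\mathbb E\|N^{(j)}\|_2\le s$. Suppose that, for every $S$ and every unit $u$, the support of $S+N^\infty$ contains a tie-free $G^*$ with $\Pi(G^*)u\ne0$. Then $\liminf_j\gamma(N^{(j)})>0$.*

*Proof.* Otherwise, along a subsequence, there are $S_j\ne0$ whose ratios tend to zero. Lemma 1 with $k=1$ forces $\|S_j\|_2\le4s$ eventually. Let $u^{(j)}$ be a top left singular vector of $S_j$. The ratio at $S_j$ is at least
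$$m^{-1}\,\mathbb E\|\Pi(S_j+N^{(j)})u^{(j)}\|^2 .$$
Pass to a further subsequence with $S_j\to S$ and $u^{(j)}\to u$. The quantity $\|\Pi(G)u'\|$ is bounded away from zero for $(G,u')$ near $(G^*,u)$. By the portmanteau theorem, $S_j+N^{(j)}$ eventually lies near $G^*$ with probability bounded away from zero. This is a contradiction. ∎

**Lemma 5** (Trap). *Let $\bar N$ be the batch average of a mean-zero additive noise. Let $S=\epsilon uv^\top$, with $u,v$ unit vectors and $\epsilon>0$. If $\Pi(S+\bar N)u=0$ almost surely, then the conclusion of Theorem 2(c) holds.*

*This hypothesis holds for small $\epsilon$ if $\bar N$ takes finitely many values, each tie-free and satisfying $u^\top[\bar N]_r=0$ and $[\bar N]_rv=0$.*

*Proof.* Take $F(X;N)=\frac12\|X^\top u\|^2+\langle N,X\rangle$ and $X^{(0)}=S$. The gradient is $uu^\top X$. While it equals $S$, every selected subspace is orthogonal to $u$, so no subspace update changes $u^\top X$. By induction, the gradient equals $S$ forever.

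For the second claim, write
$$S+\bar N=[\bar N]_r+(\bar N-[\bar N]_r+S).$$
The two summands have orthogonal column spaces and orthogonal row spaces. If $\epsilon$ is below the smallest gap $\sigma_r(\bar N)-\sigma_{r+1}(\bar N)$, the second summand has norm below $\sigma_r(\bar N)$. Hence $\Pi(S+\bar N)=\Pi(\bar N)$. ∎

### A.2 Convergence from the capture ratio (Theorem 1)

Write $|X|=(\mathbb E\|X\|^2)^{1/2}$. All such norms below are finite, by induction on $t$. Put
$$\omega=1-\beta_1,\qquad \theta=\frac1{\beta_1\tau}\le\frac1{10},\qquad \nu=\frac{\sigma}{\sqrt{B\tau}} .$$
Within period $k$, index time relative to $k\tau$. Let $g_i$ be the true gradient, $\zeta_i$ the batch noise, and $y_J=x^{(k\tau+J)}-x^{(k\tau)}$. Define
$$\hat g=\Pi_kg_0,\qquad a_k=|\hat g|,\qquad b_k=|\tilde m_{-1}|,\qquad Y_k=L\max_{J\le\tau}|y_J| .$$

**Displacement over a period.** Unrolling (1) gives
$$\tilde m_j=\omega^{j+1}\Pi_k\tilde m_{-1}+\beta_1\Pi_k\sum_{i\le j}\omega^{j-i}(g_i+\zeta_i). \tag{4}$$
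Let $c_J=\sum_{j=1}^J\omega^j\le1/\beta_1$. Summing (4) gives $y_J=-\eta(J\hat g+\tau z_J)$, where
$$\tau z_J=c_J(\Pi_k\tilde m_{-1}-\hat g)+\Pi_k\sum_{i<J}(1-\omega^{J-i})(g_i-g_0+\zeta_i).$$
To bound the noise term, first drop $\Pi_k$, and then use that the $\zeta_i$ are martingale differences. The dependence of $\Pi_k$ on $\zeta_0$ thus plays no role. Since $|g_i-g_0|\le Y_k$, we obtain
$$|z_J|\le\epsilon_k:=\theta(a_k+b_k)+Y_k+\nu,\qquad Y_k\le(a_k+\epsilon_k)/10 .$$

**Momentum carried between periods.** We have $\omega^\tau\le e^{-1/\theta}\le\theta$ and $\beta_1^2\sum_i\omega^{2i}\le\beta_1$. So (4) gives $b_{k+1}\le\theta b_k+a_k+Y_k+\nu/\sqrt\theta$, and therefore
$$\theta b_{k+1}\le(a_k+\epsilon_k)/10+\nu/3 .$$
Let a bar denote the root mean square over $k<K$. Since $b_0=0$, these bounds give
$$\bar\epsilon\le\frac{\bar a}{10}+\frac{\bar a+\bar\epsilon}5+\frac{4\nu}3,\qquad\text{hence}\qquad \bar\epsilon\le\frac38\bar a+\frac53\nu .$$

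**Descent.** The vector $y_\tau$ lies in the range of $\Pi_k$, and $L\eta\tau\le1$. By smoothness,
$$f(x^{((k+1)\tau)})-f(x^{(k\tau)})\le-\eta\tau\langle\hat g,\hat g+z_\tau\rangle+\frac{\eta\tau}2\|\hat g+z_\tau\|^2=\frac{\eta\tau}2\big(\|z_\tau\|^2-\|\hat g\|^2\big).$$
Summing over $k$ gives $\bar a^2\le\frac{2\Delta}{\eta T}+\frac9{32}\bar a^2+\frac{50}9\nu^2$. It follows that
$$\bar a^2\le\mathcal E:=\frac{3\Delta}{\eta T}+8\nu^2,\qquad \bar Y\le\frac{\sqrt{\mathcal E}}5 . \tag{5}$$
These bounds do not use the capture ratio.

Finally, $|g_i|\le|g_0|+Y_k\le a_k/\sqrt\gamma+Y_k$. The average squared gradient norm is therefore at most $1.44\,\mathcal E/\gamma$, which proves the first claim. Substituting (2) proves the second. If $\tau$ does not divide $T$, extending the run to the next multiple of $\tau$ costs a factor of at most two. ∎

### A.3 The exact condition (Theorem 2)

**Proof of (a).** Suppose the claim fails in some layer. Then there are points $x_j$ and batch sizes $B_j\to\infty$ whose capture ratios tend to zero. Pass to a subsequence along which the covariances converge and $\mathcal V(x_j)$ converges to a member $\mathcal V$ of the compact family. By Assumption 4, the limiting covariance has range $\mathcal V$. By Lyapunov's central limit theorem, $N_{B_j}$ converges in law to a Gaussian with support $\mathcal V$.

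Given $S$ and a unit vector $u$, choose a tie-free $A\in\mathcal V$ with $\Pi(A)u\ne0$. For large $t$, the matrix $S+tA$ is tie-free and
$$\Pi(S+tA)u=\Pi(A+S/t)u\ne0 .$$
Lemma 4 now gives a contradiction.

**Proof of (b).** Consider a layer with a fixed span $\mathcal V$ and no vector hidden on the right. In this proof, $c,C>0$ may depend on $\mathcal V,r,\rho,s$. We first show that, for all large $B$,
$$\mathbb E\|\Pi(S+N_B)S\|_F^2\ge c\min\big(\|S\|_F^2,\|S\|_F^4\big). \tag{6}$$
By Lemma 1, we may assume $\|S\|_2\le4s$.

Let $\mathcal W$ be the span of the truncations $[A]_r$ of tie-free $A\in\mathcal V$. Let $S_{\mathcal W}$ be the orthogonal projection of $S$ onto $\mathcal W$. Choose a finite set $\mathcal A=-\mathcal A$ of tie-free matrices in $\mathcal V$ whose truncations span $\mathcal W$. Since nothing is hidden on the right, $\sum_{A\in\mathcal A}Q(A)Q(A)^\top\succ0$.

By continuity, each $A\in\mathcal A$ has a bounded, relatively open neighborhood $\mathcal O_A\subset\mathcal V$ of tie-free matrices with the following property. For every $S$ and every selection of one $A'\in\mathcal O_A$ for each $A$,
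$$\max_A\langle[A']_r,S\rangle\ge c\|S_{\mathcal W}\|_F,\qquad \max_A\|SQ(A')\|_F^2\ge c\|S\|_F^2 . \tag{7}$$
The first inequality uses $[A']_r\in\mathcal W$, which also gives $|\langle[A']_r,S\rangle|\le C\|S_{\mathcal W}\|_F$.

Put $M=\max_A\|\Pi(S+A')S\|_F$. Lemma 2 gives, for every $A$,
$$2\langle[A']_r,S\rangle+\|SQ(A')\|_F^2\le CM .$$
The first part of (7) now yields $\|S_{\mathcal W}\|_F\le CM$. The second part then yields $\|S\|_F^2\le CM$.

This holds for every selection. Hence there is one $A\in\mathcal A$ such that
$$\|\Pi(S+A')S\|_F\ge c\|S\|_F^2\qquad\text{for all }A'\in\mathcal O_A .$$
Moreover, $\mathbb P(N_B\in\mathcal O_A)\ge c$ for all $A$, all $x$ and all large $B$. If not, the subsequence argument in (a) would produce a Gaussian with support $\mathcal V$ that gives some $\mathcal O_A$ probability zero. This proves (6).

Apply (6) to $\sqrt B\,\nabla_\ell f(x^{(k\tau)})$, and let $\chi=\|\nabla_\ell f(x^{(k\tau)})\|_F^2$. By (5), the mean of $\min(\chi,\chi^2)$ over periods and randomness is $O(\mathcal E)$. The same holds for layers covered by (a). Since
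$$\chi\le\min(\chi,\chi^2)+\sqrt{\min(\chi,\chi^2)},$$
the mean of $\chi$ is $O(\mathcal E+\sqrt{\mathcal E})$. Sum over layers, and use the bound on $\bar Y$ for the iterates inside each period. Under (2) we have $\mathcal E=O(T^{-1/2})$, which gives the rate.

**Proof of (c).** The batch average takes finitely many tie-free values in $\mathcal V$. Apply Lemma 5 to the two hidden vectors. ∎

### A.4 Nonsingular covariance (Theorem 3)

**Proof of (a).** Fix $B\ge m(m-1)$. Suppose a sequence of admissible noise laws has capture ratios tending to zero. By the third moment bound, a subsequence converges weakly to a law with covariance at least $\rho^2I$. The support of this law contains affinely independent matrices $A_0,\dots,A_{mn}$.

Fix $S$ and a unit vector $u$, and consider Kalman's controllability determinant
$$\varphi(G)=\det\big[u,(GG^\top)u,\dots,(GG^\top)^{m-1}u\big]=\pm\prod_j\langle u,p_j\rangle\prod_{i<j}(\sigma_i^2-\sigma_j^2).$$
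The second equality is the Vandermonde identity. Thus $\varphi$ is a nonzero polynomial of degree $m(m-1)$. The map
$$G(b)=S+B^{-1/2}\Big(BA_0+\sum_{i=1}^{mn}b_i(A_i-A_0)\Big)$$
is an affine bijection, so $\varphi\circ G$ is a nonzero polynomial of degree at most $B$.

By Newton's forward difference formula, such a polynomial cannot vanish at all nonnegative integer vectors $b$ with $\sum_ib_i\le B$. Choose one where it does not vanish. Then $G(b)$ lies in the support of $S+N_B$ under the limiting law. It has distinct singular values, and none of its left singular vectors is orthogonal to $u$. Lemma 4 gives a contradiction.

**Proof of (b).** Here $C$ denotes absolute constants, and $\mathcal C$ refers to the noise $N_B$. For any unit $u$ we have $s^2\ge\mathbb E\|N^\top u\|^2\ge n\rho^2$, so $\gamma_0\le\delta$. Set
$$k=\lceil r/2\rceil,\qquad h=\frac{k\rho^2}{2880\,s},\qquad J=\lceil7s/h\rceil+1 .$$
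If $\alpha_k>4s$, Lemma 1 proves the claim. Assume $\alpha_k\le4s$.

*Step 1: a smooth minorant of the projector.* Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\chi_0=0$ and
$$\Theta_i=\sum_j\phi(\sigma_j/h-i)\,p_jp_j^\top\quad(i\ge0),\qquad \chi_i=\phi\Big(\frac{r+1-\operatorname{tr}\Theta_{i-1}}{r+1-k}\Big)\quad(i\ge1),$$
$$\widetilde\Pi(G)=\sum_{i=1}^J(\chi_i-\chi_{i-1})\,\Theta_i .$$
The matrices $\Theta_i$ decrease with $i$, and the numbers $\chi_i\in[0,1]$ increase. If $\chi_i>0$, then $\operatorname{tr}\Theta_{i-1}<r+1$. This forces $\sigma_{r+1}<ih$, so $\Theta_i\preceq\Pi(G)$. Hence
$$0\preceq\widetilde\Pi(G)\preceq\Pi(G). \tag{8}$$
If $\sigma_{k+1}\le7s$, then $i^*=\lceil\sigma_{k+1}/h\rceil+1$ is at most $J$ and has $\chi_{i^*}=1$. In that case
$$\widetilde\Pi(G)\succeq\Theta_{i^*}\succeq\sum_{j:\ \sigma_j>\sigma_{k+1}+3h}p_jp_j^\top . \tag{9}$$

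*Step 2: derivative bounds.* Let $\mathcal G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Then $\Theta_i$ is twice the upper left block of $\phi(\mathcal G/h-iI)$. Write $\phi'(y)=\int\psi(t)e^{\mathrm ity}\,dt$ with $\psi$ a Schwartz function. For symmetric $X$,
$$\phi(X)=\int\psi(t)\,\frac{e^{\mathrm itX}-I}{\mathrm it}\,dt .$$
By Duhamel's formula, the $q$-th derivative of $e^{\mathrm itX}$ in a symmetric direction $Y$ has norm at most $|t|^q\|Y\|_2^q$. Using the chain rule and $r+1-k\ge r/2$, we get, for $q=1,2,3$,
$$\|\partial_Y^q\Theta_i\|_2\le C(\|Y\|_2/h)^q,\qquad |\partial_Y^q\chi_i|\le C\big(\|Y\|_2/(\delta h)\big)^q .$$
Therefore $\Phi(G)=\operatorname{tr}(S^\top\widetilde\Pi(G)S)$ satisfies
$$|\partial_Y^3\Phi|\le CJ(\delta h)^{-3}\|Y\|_2^3\|S\|_F^2 .$$

*Step 3: Gaussian replacement.* Let $Z$ be the centered Gaussian matrix with the covariance of $N$. The central limit theorem and Fatou's lemma give $\mathbb E\|Z\|_2^3\le s^3$.

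Replace the $B$ summands of $N_B$ one at a time by independent copies of $Z/\sqrt B$. At each replacement, the Taylor terms up to order two have equal expectations. Summing the third-order remainders, and using $J\le Cs/h\le C/\gamma_0$, gives
$$|\mathbb E\Phi(S+N_B)-\mathbb E\Phi(S+Z)|\le\epsilon\|S\|_F^2,\qquad \epsilon=C\gamma_0^{-4}\delta^{-3}B^{-1/2}. \tag{10}$$

*Step 4: the Gaussian bound.* Take $G=S+Z$. Write $Z=\rho Z_0+Z_1$, with $Z_0$ standard Gaussian and independent of $Z_1$. Given $Z_1$ and $(I-u_iu_i^\top)Z_0$, the variable $u_i^\top Gv_j^{(i)}$ is Gaussian with variance $\rho^2$. Its modulus is therefore below $\rho/4$ with probability at most $1/5$.

Give the pair $(i,j)$ weight $d_i$. By Markov's inequality, with probability at least $3/5$, the pairs with modulus below $\rho/4$ carry at most half of the total weight $k\operatorname{tr}D$. Also $\mathbb P(\|Z\|_2>3s)\le1/27$. So, with probability at least $1/2$,
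$$W_k^2\ge\frac{k\rho^2}{32}\operatorname{tr}D\qquad\text{and}\qquad\|Z\|_2\le3s .$$

On this event $\sigma_{k+1}\le7s$. Let $l\le k$ count the singular values above $\sigma_{k+1}+3h$. Then
$$\sigma_{l+1}^2-\sigma_{k+1}^2\le3h(14s+3h)\le45hs=\frac{k\rho^2}{64}.$$
Lemma 3 and (9) give $49s^2\,\Phi(G)\ge k\rho^2\operatorname{tr}D/64$. Since $\Phi\ge0$ everywhere,
$$\mathbb E\Phi(S+Z)\ge c_1\gamma_0\operatorname{tr}D,\qquad c_1=1/12544 .$$

*Step 5: conclusion.* By (8), (10) and Step 4, $\mathcal C\ge c_1\gamma_0\operatorname{tr}D-\epsilon\|S\|_F^2$. Lemma 1 gives $\mathcal C\ge c_1\gamma_0(\|S\|_F^2-\operatorname{tr}D)$. Adding these,
$$2\mathcal C\ge(c_1\gamma_0-\epsilon)\|S\|_F^2 .$$
The assumed batch size makes $\epsilon\le c_1\gamma_0/2$. ∎

### A.5 Counterexamples (Proposition 4)

**Proof of (a).** Let $Z_t$ be a standard Gaussian matrix with its first row multiplied by $\sqrt t$, using the same underlying matrix for all $t\in(0,1]$. For $Q$ with $r$ orthonormal columns,
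$$\det(Q^\top Z_t^\top Z_tQ)=a(Q)+t\,b(Q),\qquad a(Q),b(Q)\ge0 .$$
This determinant is maximized by $Q(Z_t)$. Let $a_t,b_t$ be the coefficients at that maximizer, and let $\pi_t=\Pi(Z_t)_{11}$. The SVD gives $a_t=(1-\pi_t)\prod_{j\le r}\sigma_j(Z_t)^2$, so
$$\frac{\pi_t}{1-\pi_t}=\frac{tb_t}{a_t}.$$
For $t<1$, optimality gives $a_t+tb_t\ge a_1+tb_1$ and $a_1+b_1\ge a_t+b_t$. These imply $b_t\le b_1$ and $a_t\ge a_1$. Hence $\pi_t\le t\,\pi_1/(1-\pi_1)$, which also holds at $t=1$.

By rotation invariance, $\pi_1\sim\mathrm{Beta}(r/2,(m-r)/2)$. Thus $\mathbb E\pi_t\le tr/(m-r-2)$. Take $N=Z_{1/\kappa}$ and $S=\epsilon e_1e_1^\top$, and let $\epsilon\to0$. The bound follows by dominated convergence, since $N$ is almost surely tie-free. Finally, $N_B$ has the law of $N$.

**Proof of (b).** Put $E_1=0$, $E_i=e_ie_i^\top$ for $i\ge2$, $I'=\sum_iE_i$ and $\epsilon=1/(3B)$. Consider two types of random matrix $M$, each with a uniform sign.

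- Type I is $-I'-E_i-E_j\pm\epsilon e_ie_j^\top$, with $(i,j)$ uniform in $\{2,\dots,m\}^2$.
- Type II is $3BI'-E_i-E_j\pm\epsilon e_ie_j^\top+\epsilon e_1e_1^\top$, with $(i,j)$ uniform subject to $\min(i,j)=1$.

The mean of type I is a negative multiple of $I'$. The mean of type II is a positive multiple of $I'$ plus $\epsilon e_1e_1^\top$. So choosing type II with a suitable probability $p\in(0,1)$ gives $\mathbb EM=S:=p\epsilon e_1e_1^\top$. Let $N=M-S$. Differences of support points include every $2\epsilon e_ie_j^\top$, so the covariance is nonsingular.

Consider a sum of $B$ copies of $M$. If all have type I, the sum has a zero first row and rank $m-1\ge r$. Its leading subspace is therefore orthogonal to $e_1$.

Otherwise, the total coefficient $t$ of $I'$ is at least $2B+1$. At least $m-1-2B\ge r$ indices in $\{2,\dots,m\}$ occur in none of the pairs $(i,j)$. On these indices the sum has a diagonal block $tI$. The complementary block contains index $1$ and has norm at most $t-1+2B\epsilon<t$. The leading subspace is again orthogonal to $e_1$, and Lemma 5 applies.

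**Proof of (c).** Choose $(i,j)$ uniformly subject to $\min(i,j)=1$, and place $\pm1$ there. Then choose uniformly $r$ positions lying in distinct rows outside $\{1,i\}$ and distinct columns outside $\{1,j\}$. Place $\pm R$ at those positions, where
$$R^2=\frac{(m-1)^2}{r(2m-1)}>1 .$$
All signs are independent, and all other entries are zero. The entries are uncorrelated, and by permutation symmetry each has variance $1/(2m-1)$. The top $r$ singular values equal $R$, and the next equals $1$. The top $r$ singular vectors are orthogonal to $e_1$ on both sides, so Lemma 5 applies. ∎

### A.6 Unpredictable rows (Theorem 5)

The vector $v_j^{(i)}$ in Lemma 3 is a function of $(I-u_iu_i^\top)N$. Assumption 5 therefore gives $\mathbb E|u_i^\top Gv_j^{(i)}|\ge\rho$. By Jensen's inequality for the Euclidean norm, $\mathbb EW_r\ge\rho\sqrt{r\operatorname{tr}D}$.

Lemma 3 with $l=k=r$ and the Cauchy–Schwarz inequality give
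$$\rho\sqrt{r\operatorname{tr}D}\le\mathbb E\big[(4s+\|N\|_2)\,\|\Pi(G)S\|_F\big]\le5s\sqrt{\mathcal C}.$$
Assumption 5 also gives $s^2\ge\mathbb E\|N^\top u_1\|^2\ge n\rho^2$. Combining these bounds with Lemma 1,
$$\|S\|_F^2\le\Big(\frac{4m}r+\frac{25s^2}{r\rho^2}\Big)\mathcal C\le\frac{29s^2}{r\rho^2}\,\mathcal C .\qquad∎$$

### A.7 Isotropic noise (Theorem 6)

**Proof of (a).** Represent the noise as $ON'$, with $O$ Haar orthogonal and independent of $N'$. Obtain its SVD by rotating an SVD of $N'$. Then $\mathbb E[N]_r=0$ and $\mathbb E\,\Pi(N)=\delta I$, even in the presence of ties. Lemma 2 gives
$$\mathbb E\langle S,\Pi(G)G\rangle\ge\frac\delta2\|S\|_F^2 . \tag{11}$$

Use the notation of A.2, with $Y=Y_k$. Since $\beta_1=1$, we have $y_J=-\eta\Pi_k\sum_{i<J}(g_i+\zeta_i)$. Hence $Y\le L\eta\tau(|g_0|+Y+\nu)$. As $L\eta\tau\le1/2$,
$$Y^2\le8(L\eta\tau)^2\big(|g_0|^2+\nu^2\big).$$
For $i\ge1$, the noise $\zeta_i$ is centered given $\hat g$, so
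$$\mathbb E\langle\hat g,g_i+\zeta_i\rangle\ge a_k^2-a_kY\ge-Y^2/4 .$$
For $i=0$, use (11). By smoothness, the expected change in $f$ over the period is at most
$$-\frac{\eta\underline\delta}2|g_0|^2+\frac{\eta\tau Y^2}4+\frac{Y^2}{2L}\le-\frac{\eta\underline\delta}2|g_0|^2+\frac{Y^2}L\le-\frac{\eta\underline\delta}4|g_0|^2+8L\eta^2\tau\sigma^2 .$$
Summing over periods proves (a).

**Proof of (b).** By scaling, take $N=Z$ standard Gaussian. We show that the diagonal of $\mathbb E\,\Pi(S+Z)$ is nonincreasing. Its sum is $r$, so (3) follows. Chebyshev's sum inequality and isotropy then give $\gamma(Z)\ge r/m$, with equality attained when all singular values of $S$ are equal. By continuity, we may assume that $S$ has distinct positive singular values.

Let $\Omega$ be the set of matrices with distinct singular values. On $\Omega$, put
$$\Gamma_i=p_ip_i^\top,\qquad c_{il}=\frac{\sigma_i^2+\sigma_l^2}{(\sigma_i^2-\sigma_l^2)^2},\qquad(\mathcal Ky)_i=\sum_{l\ne i}c_{il}(y_l-y_i).$$
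The operator $\mathcal K$ generates the one-particle eigenvector moment flow of Bourgade and Yau (2017). We derive the representation we need and then show that it preserves order.

*Step 1: the evolution equation.* Let $\mathcal L$ be half the Laplacian on $\mathbb R^{m\times n}$. The function $H_t(M)=\mathbb E\,\Pi(M+\sqrt tZ)$ solves $\partial_tH=\mathcal LH$. Each of $H_t$, $\Gamma_i$ and $\mathcal L\Gamma_i$ satisfies $X(O_1MO_2)=O_1X(M)O_1^\top$. It therefore suffices to compute at a diagonal $M\in\Omega$ with decreasing nonnegative entries.

Flipping the signs of row $a$ and column $a$ fixes $M$, so all three matrices are diagonal there. Hence $H_t=\sum_ih_i\Gamma_i$, where the $h_i(t,M)\in[0,1]$ are smooth and orthogonally invariant.

For $l\ne i$, first-order perturbation theory gives
$$d\langle p_i,e_l\rangle=\frac{\sigma_i\,dM_{li}+\sigma_l\,dM_{il}}{\sigma_i^2-\sigma_l^2}.$$
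Since $\langle p_i,e_l\rangle=0$ at $M$, we get $(\mathcal L\Gamma_i)_{ll}=c_{il}$. Since $\operatorname{tr}\Gamma_i=1$, it follows that $\mathcal L\Gamma_i=\sum_{l\ne i}c_{il}(\Gamma_l-\Gamma_i)$.

At $M$, the derivative of $\Gamma_i$ vanishes along diagonal entries. By the sign symmetry, the derivative of $h_i$ vanishes along all other entries. The cross terms in $\mathcal L(h_i\Gamma_i)$ are therefore zero, and
$$\partial_th=\mathcal Lh+\mathcal Kh .$$

*Step 2: a representation of $h$.* Let $G_t$ be a matrix Brownian motion started at $S$. Its singular values almost surely never collide (Bru, 1989), so $G_t$ stays in $\Omega$. Along each path, solve $\dot R_t=R_t\,\mathcal K(G_t)$ with $R_0=I$. The matrix $R_t$ is stochastic.

By Itô's formula, $R_t\,h(1-t,G_t)$ is a bounded local martingale on $[0,1)$, hence a martingale. Let $\mathbf 1_{[j]}$ be the indicator of the first $j$ coordinates. Since $\Pi$ is continuous at $G_1$, letting $t\to1$ gives
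$$h(1,S)=\mathbb E[R_1\mathbf 1_{[r]}].$$

*Step 3: order preservation.* Since $\mathcal K\mathbf 1=0$, the operator $\mathcal K$ acts on the differences $y_i-y_{i+1}$. Its matrix in these coordinates is $\widehat{\mathcal K}_{ij}=(\mathcal K\mathbf 1_{[j]})_i-(\mathcal K\mathbf 1_{[j]})_{i+1}$. Explicitly,
$$\widehat{\mathcal K}_{ij}=\sum_{l\le j}(c_{il}-c_{i+1,l})\quad(j<i),\qquad \widehat{\mathcal K}_{ij}=\sum_{l>j}(c_{i+1,l}-c_{il})\quad(j>i).$$
For $a\ge0$, the function $(a+y)/(a-y)^2$ increases on $[0,a)$ and decreases on $(a,\infty)$. So all off-diagonal entries of $\widehat{\mathcal K}$ are nonnegative.

The action $\widehat R_t$ of $R_t$ on differences solves $\frac d{dt}\widehat R_t=\widehat R_t\,\widehat{\mathcal K}(G_t)$ with $\widehat R_0=I$. It is therefore entrywise nonnegative. Thus $R_1\mathbf 1_{[r]}$ is nonincreasing, and so is $h(1,S)$.

**Proof of (c).** Let $N$ be Haar orthogonal, $S=\epsilon e_1e_1^\top$ and $z=Ne_1+\frac\epsilon2e_1$. Then
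$$GG^\top=I+\epsilon(e_1z^\top+ze_1^\top).$$
Almost surely its smallest eigenvalue is simple, with eigenvector proportional to $e_1-z/\|z\|$. For $r=m-1$, this gives
$$\Pi(G)_{11}=\frac12\Big(1+\frac{z_1}{\|z\|}\Big).$$
As $\epsilon\to0$, the expectation tends to $1/2<(m-1)/m$. So (3) fails at $k=1$. ∎
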